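\documentclass[12pt]{article}
\usepackage[body={6.5in,9.0in},left=1in,top=1in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\bW}{\mathbb W}
\newcommand{\ba}{\bar\alpha}
\newcommand{\tr}{\mathrm{Tr}}

\title{Ergodic McKean-Vlasov Games: A Short Proof of the Verification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the verification theorem of Song, Wang, Xu and Zhu for two-player ergodic McKean-Vlasov games. As in their work, each Hamiltonian is strictly convex in the player's own action, the Master equations have a classical solution with an admissible feedback, and the limit law under this feedback is its only invariant measure. The feedback is then a Nash equilibrium for both the average cost and the total excess cost, and the solution gives the values. The proof rests on one cost identity and one bounded test function, and continuity and growth bounds replace the Lipschitz hypotheses. It also justifies the long-time limit when feedbacks are only assumed measurable. An example shows that convexity along the solution alone would not suffice.
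\end{abstract}

\section{Introduction}\label{sec:intro}

In ergodic control, the constant in the Hamilton-Jacobi-Bellman (HJB) equation represents the optimal average cost \cite{ABG12}. The unknown function is related to the total cost in excess of that average, known as the bias; see \cite{LP02,JH08} for control problems and \cite{ELH12} for zero-sum games. For McKean-Vlasov dynamics the equation is posed on a space of measures, and verification results for a single controller appear in \cite{FR25,BJ26}. Song, Wang, Xu and Zhu \cite{SWXZ25} treat nonzero-sum games with two players. Their main result, \cite[Theorem 1]{SWXZ25}, is the subject of this paper, and we know of no proof of it other than theirs.

The idea is easiest to see for the model
\[
dX_t=\alpha_t\,dt+dW_t,\qquad \ell_i(\mu,x,a_i)=F_i(\mu,x)+a_i^2,\qquad i=1,2.
\]
Suppose that $(v_i,c_i,\ba_i^*)_{i=1,2}$ is a classical solution of the Master equations and that only player $1$ departs from $\ba^*$. With $\mu_t=\cL(X_t)$, completing the square gives
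\[
\int_0^T(\E\ell_1-c_1)\,dt=v_1(\mu_0)-v_1(\mu_T)+\int_0^T\E|\alpha_{1,t}-\ba_1^*(\mu_t,X_t)|^2\,dt .
\]
We call the last term the regret. Since it is nonnegative, a deviation with convergent laws cannot lower the average cost. It could still lower the total excess cost, by steering $\mu_T$ to a point where $v_1$ is larger. However, if the regret stays bounded, the player follows $\ba_1^*$ in the limit. The limit law is then invariant for $\ba^*$, so it cannot move when the invariant measure is unique.

Our contribution is to run this argument in the general setting, under the convexity, admissibility and uniqueness hypotheses of \cite{SWXZ25}. The proof there imports a chain rule from the Lions calculus, lifts the costs to laws on $\R^4$, and establishes a three-part Lipschitz lemma. It then computes the limit of the expected Hamiltonian and argues by contradiction on the set where two feedbacks differ. Here the chain rule comes from the ordinary It\^o formula, and the other steps are replaced by testing the limit law against one bounded continuous function. Second derivatives in the measure, fourth moments and Lipschitz constants play no role.

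We also prove two points that are passed over in \cite{SWXZ25}. That paper evaluates measurable feedbacks at the limit law as if they were continuous, and it takes the invariance of the limit law for granted. Lemmas \ref{lem:cont} and \ref{lem:inv} provide what is needed. The first observes that the convexity hypothesis decouples the players' minimization problems, which makes $\ba^*$ continuous.

Several ingredients are not new. The cost identity is the classical verification device, and it underlies \cite[Proposition 1]{SWXZ25}. The dichotomy between finite and infinite regret is already in \cite{SWXZ25}. Proving the chain rule by partitioning time is a known method; see \cite{Cav21,FTT24}. Lemma \ref{lem:inv} uses the standard compactness argument for martingale problems \cite{EK86}.

Section \ref{sec:general} formulates the game and proves the theorem. Section \ref{sec:example} gives an example showing that the scope of the convexity hypothesis matters, and Section \ref{sec:conclusion} concludes.

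Throughout, $\cP_2$ is the space of probability measures on $\R^2$ with finite second moment, carrying the Wasserstein distance $\bW_2$, and $\|\mu\|=\bW_2(\mu,\delta_0)$. Points of $E=\cP_2\times\R^2\times\R^2$ are written $z=(\mu,x,a)$, with $|z|^2=\|\mu\|^2+|x|^2+|a|^2$. Matrices carry the Frobenius norm, $e_1,e_2$ are the unit vectors of $\R^2$, and $C$ is a constant that may change from line to line.

\section{The Ergodic Game in a General Setting}\label{sec:general}

\subsection{Problem Setup}

Fix an initial law $\mu_0\in\cP_2$. The state is driven by a two-dimensional Brownian motion $W$ according to
\begin{equation}\label{eq:X}
dX_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,\qquad Z_t=(\mu_t,X_t,\alpha_t),\qquad \mu_t=\cL(X_t).
\end{equation}
Player $i$ selects the real coordinate $\alpha_{i,t}$ and pays a running cost $\ell_i(z)=\ell_i(\mu,x,a_i)$.

\begin{assumption}\label{asm:data}
The maps $b:E\to\R^2$, $\sigma:E\to\R^{2\times2}$ and $\ell_i:E\to\R$ are continuous, and $|b(z)|^2+|\sigma(z)|^2+|\ell_i(z)|\le C(1+|z|^2)$.
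\end{assumption}

We call a solution of \eqref{eq:X} square integrable if
\begin{equation}\label{eq:L2}
\E\int_0^T\big(|b(Z_t)|^2+|\sigma(Z_t)|^2\big)\,dt<\infty\qquad\text{for all }T>0.
\end{equation}
In that case $\E\sup_{t\le T}|X_t|^2<\infty$, and $t\mapsto\mu_t$ is continuous in $\cP_2$.

\begin{definition}
A feedback is a Borel map $\ba:\cP_2\times\R^2\to\R^2$. It generates an \emph{admissible} control $\alpha_t=\ba(\mu_t,X_t)$ if the closed-loop equation \eqref{eq:X} has a unique square integrable solution and $\cL(X_t,\alpha_t)$ converges in $\bW_2$ as $t\to\infty$. We write $\cA_i(\alpha^*)$ for the admissible controls with $\ba_{3-i}=\ba^*_{3-i}$.

A law $\nu\in\cP_2$ is \emph{invariant} for $\ba$ if the closed-loop equation has a square integrable weak solution whose law is $\nu$ at all times.
\end{definition}

For admissible $\alpha$, let $(X_\infty,\alpha_\infty)$ have the limit law, and set $\mu^\alpha_\infty=\cL(X_\infty)$ and $Z_\infty=(\mu_\infty^\alpha,X_\infty,\alpha_\infty)$. Then $\cL(Z_t)\to\cL(Z_\infty)$ in the $2$-Wasserstein distance over $E$. By the usual description of this convergence \cite[Theorem 6.9]{Vil09},
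\begin{equation}\label{eq:conv}
\E f(Z_t)\to\E f(Z_\infty)\qquad\text{for all continuous $f$ with }|f(z)|\le C(1+|z|^2).
\end{equation}

The average cost of player $i$ is
\[
\hat J_i(\alpha)=\lim_{T\to\infty}\frac1T\int_0^T\E\ell_i(Z_t)\,dt .
\]
An admissible $\alpha^*$ is a \emph{Nash equilibrium} if $\hat J_i(\alpha^*)\le\hat J_i(\alpha)$ for all $\alpha\in\cA_i(\alpha^*)$ and $i=1,2$. Its \emph{ergodic constants} are $\hat c_i=\hat J_i(\alpha^*)$.

\begin{remark}
Assumption \ref{asm:data} follows from Assumptions 1 and 3 of \cite{SWXZ25}. Condition \eqref{eq:L2} weakens the moment condition of \cite[Lemma 1]{SWXZ25}, which has $|\sigma|^4$ in place of $|\sigma|^2$ and is used there along every deviation. Requiring admissibility from all initial laws would only remove deviations, so that convention is covered too. Under it, invariance of $\nu$ says that the closed-loop flow fixes $\nu$, because pathwise uniqueness implies uniqueness in law \cite[Theorem 1.5 and Example 2.14]{Kur14}. \hfill$\square$
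\end{remark}

\subsection{Flat Derivatives and the Chain Rule}

\begin{definition}
A function $v:\cP_2\to\R$ is \emph{regular} if there is a continuous $u=\frac{\delta v}{\delta\mu}:\cP_2\times\R^2\to\R$ with the following two properties. First, $D_xu$ and $D_{xx}u$ exist, are jointly continuous, and satisfy
\[
|D_xu(\mu,x)|\le C(1+\|\mu\|+|x|),\qquad |D_{xx}u(\mu,x)|\le C .
\]
Second, for random variables $\xi,\xi'$ with laws $\mu,\mu'\in\cP_2$,
\begin{equation}\label{eq:flat}
v(\mu')-v(\mu)=\int_0^1\E\big[u(m_r,\xi')-u(m_r,\xi)\big]\,dr,\qquad m_r=(1-r)\mu+r\mu'.
\end{equation}
\end{definition}

Identity \eqref{eq:flat} is the usual definition of the flat derivative, and the conditions on $D_xu$ and $D_{xx}u$ follow from \cite[Assumption 4]{SWXZ25}. For $\phi\in C^2(\R^2)$ and regular $v$, put
\[
L\phi(z)=D\phi(x)\cdot b(z)+\tfrac12\tr\big(D^2\phi(x)\,\sigma\sigma^\top(z)\big),\qquad
\mathbf Lv(z)=L[u(\mu,\cdot)](z).
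\]

\begin{lemma}\label{lem:chain}
A regular function $v$ is continuous. Under Assumption \ref{asm:data}, along any square integrable solution of \eqref{eq:X},
\[
v(\mu_T)-v(\mu_0)=\int_0^T\E\,\mathbf Lv(Z_t)\,dt,
\]
and the integral converges absolutely.
\end{lemma}

\begin{proof}
Taking an optimal coupling in \eqref{eq:flat} gives $|v(\mu')-v(\mu)|\le C(1+\|\mu\|+\|\mu'\|)\bW_2(\mu,\mu')$, so $v$ is continuous.

Let $t_k=kT/n$, and set $m^n_{r,t}=(1-r)\mu_{t_k}+r\mu_{t_{k+1}}$ for $t\in[t_k,t_{k+1})$. Apply \eqref{eq:flat} to $X_{t_k}$ and $X_{t_{k+1}}$, expand the increment of $u(m^n_{r,t_k},X_\cdot)$ by It\^o's formula, and sum over $k$:
\[
v(\mu_T)-v(\mu_0)=\int_0^1\!\int_0^T\E\,L[u(m^n_{r,t},\cdot)](Z_t)\,dt\,dr .
\]
The stochastic integrals have mean zero, since the square roots of their quadratic variations are bounded by the integrable variable $C(1+\sup_{t\le T}|X_t|)(\int_0^T|\sigma(Z_t)|^2dt)^{1/2}$. As $n\to\infty$ we have $m^n_{r,t}\to\mu_t$, and the integrand is dominated by $C(1+|X_t|^2+|b(Z_t)|^2+|\sigma(Z_t)|^2)$. Dominated convergence finishes the proof.
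\end{proof}

\subsection{Master equations and the ergodic constants}

For $p\in\R^2$ and a symmetric matrix $Q$, the Hamiltonian of player $i$ is
\[
\mathcal H_i(\mu,x,p,Q,a)=p\cdot b(z)+\tfrac12\tr\big(Q\,\sigma\sigma^\top(z)\big)+\ell_i(z).
\]
Inserting $(p,Q)=(D_x\frac{\delta v_i}{\delta\mu},D_{xx}\frac{\delta v_i}{\delta\mu})(\mu,x)$ gives the continuous function $h_i=\mathbf Lv_i+\ell_i$ on $E$. In this notation the Master equations of \cite{SWXZ25} take the following form.

\begin{assumption}\label{asm:HJB}
The functions $v_1,v_2$ are regular, $c_1,c_2$ are real numbers, and $\ba^*$ is a feedback generating an admissible control $\alpha^*$. For $i=1,2$ and all $(\mu,x)$,
\begin{equation}\label{eq:HJB}
\begin{cases}
\displaystyle\int_{\R^2}h_i\big(\mu,y,\ba^*(\mu,y)\big)\,\mu(dy)=c_i,\\[2ex]
h_i\big(\mu,x,\ba^*(\mu,x)\big)\le h_i(\mu,x,a)\quad\text{whenever }a_{3-i}=\ba^*_{3-i}(\mu,x).
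\end{cases}
\end{equation}
\end{assumption}

Write $\mu_\infty^*=\mu_\infty^{\alpha^*}$, and define the regret rate
\[
g_i(\mu,x,a)=h_i(\mu,x,a)-h_i\big(\mu,x,\ba^*(\mu,x)\big).
\]

\begin{proposition}\label{p:identity}
Let Assumptions \ref{asm:data} and \ref{asm:HJB} hold. For $\alpha\in\cA_i(\alpha^*)$ we have $g_i(Z_t)\ge0$ and, as an identity in $(-\infty,\infty]$,
\begin{equation}\label{eq:identity}
\int_0^T\big(\E\ell_i(Z_t)-c_i\big)\,dt=v_i(\mu_0)-v_i(\mu_T)+\int_0^T\E g_i(Z_t)\,dt .
\end{equation}
Consequently $\alpha^*$ is a Nash equilibrium and $\hat c_i=c_i$.
\end{proposition}

\begin{proof}
The second line of \eqref{eq:HJB} gives $g_i(Z_t)\ge0$, and the first gives $\E h_i(Z_t)=c_i+\E g_i(Z_t)$. Since $\ell_i=h_i-\mathbf Lv_i$, Lemma \ref{lem:chain} yields \eqref{eq:identity}. The limit $\hat J_i(\alpha)$ exists by \eqref{eq:conv}, and $v_i(\mu_T)\to v_i(\mu_\infty^\alpha)$. Dividing \eqref{eq:identity} by $T$ shows that $\hat J_i(\alpha)\ge c_i$. Equality holds for $\alpha^*$, along which $g_i$ vanishes.
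\end{proof}

\subsection{The complete verification}

The auxiliary problem of \cite{SWXZ25} has the costs
\[
J_i(\mu_0,\alpha)=\lim_{T\to\infty}\int_0^T\big(\E\ell_i(Z_t)-\hat c_i\big)\,dt .
\]
The control $\alpha^*$ is an equilibrium of this problem, with value functions $V_i$, if
\begin{equation}\label{eq:NE2}
V_i(\mu_0):=J_i(\mu_0,\alpha^*)\le J_i(\mu_0,\alpha)\qquad\text{for all }\alpha\in\cA_i(\alpha^*),\ i=1,2 .
\end{equation}
The last hypothesis is \cite[Assumption 5]{SWXZ25}, which places no restriction on the other arguments of $\mathcal H_i$.

\begin{assumption}\label{asm:convex}
For $i=1,2$ and all $(\mu,x,p,Q,a_{3-i})$, the function $\mathcal H_i$ is strictly convex in $a_i\in\R$.
\end{assumption}

\begin{lemma}\label{lem:cont}
Under Assumptions \ref{asm:data}--\ref{asm:convex}, the feedback $\ba^*$ is continuous.
\end{lemma}

\begin{proof}
Fix $(\mu,x)$. Replace $(p,Q)$ by $\lambda(p,Q)$ in $\mathcal H_i$, divide by $|\lambda|$, and let $\lambda\to\pm\infty$. This shows that $p\cdot b+\frac12\tr(Q\sigma\sigma^\top)$ is both convex and concave in $a_i$. Hence $b$ and $\sigma\sigma^\top$ are affine in each of $a_1,a_2$. A nonnegative affine function on $\R$ is constant, so $\sigma\sigma^\top$ does not depend on $a$. Also $b=b_0+a_1b_1+a_2b_2+a_1a_2b_{12}$, and linear growth along $a_1=a_2$ forces $b_{12}=0$.

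The opponent's action therefore changes $h_i$ only by a term free of $a_i$. Thus $\ba_i^*(\mu,x)$ minimizes the strictly convex function $r\mapsto h_i(\mu,x,re_i)$. Let $r_0=\ba_i^*(\mu,x)$ and $\varepsilon>0$. The inequalities
\[
h_i\big(\mu',x',(r_0\pm\varepsilon)e_i\big)>h_i(\mu',x',r_0e_i)
\]
hold at $(\mu',x')=(\mu,x)$, hence in a neighborhood. There convexity gives $|\ba_i^*(\mu',x')-r_0|<\varepsilon$.
\end{proof}

The next lemma concerns only the state equation, and uses two classical facts.
\begin{itemize}
\item[(A)] \emph{Aldous's criterion} \cite{Ald78}. Let $X^n$ be continuous $\R^2$-valued processes with $(X^n_t)_n$ tight for each $t$. Suppose that $X^n_{\tau_n+\delta_n}-X^n_{\tau_n}\to0$ in probability for all constants $\delta_n\downarrow0$ and all uniformly bounded stopping times $\tau_n$ of $X^n$. Then $(X^n)$ is tight in $C([0,\infty);\R^2)$.
\item[(B)] \emph{Martingale problems} \cite[Section 5.3]{EK86}. Let $G$ be the generator of an It\^o equation with continuous coefficients. If $Y$ is continuous and $\phi(Y_t)-\int_0^tG\phi(Y_s)\,ds$ is a martingale for each $\phi\in C_c^\infty(\R^2)$, then $Y$ is a weak solution of that equation.
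\end{itemize}

\begin{lemma}\label{lem:inv}
Let Assumption \ref{asm:data} hold, and let $\ba^*$ be a continuous feedback. If $\alpha$ is admissible and $\alpha_\infty=\ba^*(\mu^\alpha_\infty,X_\infty)$ almost surely, then $\mu_\infty^\alpha$ is invariant for $\ba^*$.
\end{lemma}

\begin{proof}
Put $\nu=\mu^\alpha_\infty$ and $X^n_t=X_{n+t}$, so that $\cL(X^n_t)\to\nu$ for each $t$. Take $\tau_n\le T$ and $\delta_n\le1$ as in (A), and let $\kappa=|b|+|\sigma|^2$. For every $M>0$,
\[
\eta_n:=\E\int_{\tau_n}^{\tau_n+\delta_n}\kappa(Z_{n+t})\,dt\le M\delta_n+\int_n^{n+T+1}\E(\kappa(Z_t)-M)^+dt .
\]
By \eqref{eq:conv} the right side tends to $(T+1)\E(\kappa(Z_\infty)-M)^+$. Since $M$ is arbitrary, $\eta_n\to0$. The It\^o isometry gives $\E|X^n_{\tau_n+\delta_n}-X^n_{\tau_n}|\le\eta_n+\sqrt{\eta_n}$. By (A), a subsequence of $X^n$ converges in law to a continuous process $Y$, and $\cL(Y_t)=\nu$ for all $t$.

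For $\phi\in C_c^\infty(\R^2)$, the function $G\phi(x)=L\phi(\nu,x,\ba^*(\nu,x))$ is bounded and continuous. By \eqref{eq:conv} and the hypothesis on $\alpha_\infty$,
\[
\E|L\phi(Z_t)-G\phi(X_t)|\to\E|L\phi(Z_\infty)-G\phi(X_\infty)|=0 .
\]
Let $s<t$, and let $\Phi$ be a bounded continuous function of the path up to time $s$. It\^o's formula and the last display give
\[
\E\Big[\Phi(X^n)\Big(\phi(X^n_t)-\phi(X^n_s)-\int_s^tG\phi(X^n_r)\,dr\Big)\Big]\to0 .
\]
The bracket is a bounded continuous function of $X^n$, so its expectation at $Y$ is zero. By (B), $Y$ solves the closed-loop equation with the measure argument frozen at $\nu=\cL(Y_t)$. It is square integrable because $(Y_t,\ba^*(\nu,Y_t))$ has the law of $(X_\infty,\alpha_\infty)$.
\end{proof}

The following statement contains \cite[Theorem 1]{SWXZ25}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:data}--\ref{asm:convex} hold, and suppose that $\mu_\infty^*$ is the only invariant measure for $\ba^*$. Then
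\begin{description}
\item[(i)] $\alpha^*$ is a Nash equilibrium for the average costs;
\item[(ii)] its ergodic constants are $\hat c_i=c_i$, $i=1,2$;
\item[(iii)] $\alpha^*$ satisfies \eqref{eq:NE2}, and $V_i(\mu_0)=v_i(\mu_0)-v_i(\mu_\infty^*)$, $i=1,2$.
\end{description}
More precisely, for every $\alpha\in\cA_i(\alpha^*)$,
\begin{equation}\label{eq:regret}
J_i(\mu_0,\alpha)=v_i(\mu_0)-v_i(\mu_\infty^*)+R,\qquad R=\int_0^\infty\E g_i(Z_t)\,dt\in[0,\infty].
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{p:identity} gives (i) and (ii). Part (iii) follows from \eqref{eq:regret}, since $R=0$ for $\alpha^*$. Letting $T\to\infty$ in \eqref{eq:identity} gives \eqref{eq:regret} with $\mu_\infty^\alpha$ in place of $\mu_\infty^*$. So it suffices to show that $\mu_\infty^\alpha=\mu_\infty^*$ when $R<\infty$.

Consider the bounded function
\[
f(z)=\min\big\{1,\ |g_i(z)|+|a_{3-i}-\ba^*_{3-i}(\mu,x)|\big\}.
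\]
It is continuous by Lemma \ref{lem:cont}, and by strict convexity it vanishes only where $a=\ba^*(\mu,x)$. The opponent follows $\ba^*_{3-i}$, so $\int_0^\infty\E f(Z_t)\,dt\le R<\infty$. Since $\E f(Z_t)\to\E f(Z_\infty)$, this limit is zero. Hence $\alpha_\infty=\ba^*(\mu_\infty^\alpha,X_\infty)$ almost surely. By Lemma \ref{lem:inv}, $\mu_\infty^\alpha$ is invariant for $\ba^*$, and so it equals $\mu_\infty^*$.
\end{proof}

\section{An Example with a Discontinuous Feedback}\label{sec:example}

This section is not needed for Theorem \ref{thm:main}. Lemma \ref{lem:cont} uses convexity for arbitrary $(p,Q)$, whereas the proof in \cite{SWXZ25} uses it only at the derivatives of $v_i$. We show that the latter is not enough.

\begin{proposition}\label{p:example}
If Assumption \ref{asm:convex} is weakened to strict convexity of $h_i$ in $a_i$, then \eqref{eq:NE2} can fail. This happens even with Lipschitz data, and with $\mu_\infty^*$ attracting every initial law.
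\end{proposition}

\begin{proof}
Let $\psi(s)=\sqrt{1+s^2}-1$, which is Lipschitz and strictly convex, with $0\le\psi(s)\le s^2/2$. Take
\[
\sigma=0,\qquad b=\big(x_2-x_1+\psi(a_1-a_2),\ a_1\big),\qquad \ell_i=x_1-x_2,\qquad v_i(\mu)=\int x_1\,\mu(dx).
\]
Then $h_1=h_2=\psi(a_1-a_2)$. So \eqref{eq:HJB} holds with $c_i=0$ and $\ba_1^*=\ba_2^*=k(x_2)$, where
\[
k(y)=-y\quad(y\le1),\qquad k(y)=-\sqrt{y-1}\quad(y>1).
\]
The closed-loop system is $\dot x_1=x_2-x_1$, $\dot x_2=k(x_2)$. If $x_2$ starts above $1$, it reaches $1$ in finite time. Once $x_2\le1$, it stays in that region and solves $\dot x_2=-x_2$. Solutions are therefore unique, are bounded by $C(1+|X_0|)$, and tend to the origin. Thus $\alpha^*$ is admissible from every initial law, and $\mu^*_\infty=\delta_0$ is its only invariant measure.

Let player $1$ use $\ba_1=1-x_2$ instead. Then $X_{2,t}=1+(X_{2,0}-1)e^{-t}$ is monotone in $t$, so $k(X_{2,t})$ and $X_{1,t}$ converge. By dominated convergence this control is also admissible from every initial law. For $\mu_0=\delta_{(0,2)}$ we find $\alpha_{1,t}-\alpha_{2,t}=e^{-t/2}-e^{-t}$ and $X_t\to(1,1)$. By \eqref{eq:identity},
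\[
J_1(\mu_0,\alpha)=-1+\int_0^\infty\psi(e^{-t/2}-e^{-t})\,dt\le-\tfrac12<0=J_1(\mu_0,\alpha^*).\qedhere
\]
\end{proof}

Along this deviation the expected Hamiltonian tends to $0$, while evaluating the feedbacks at the limit law gives $\psi(1)>0$. The argument in \cite{SWXZ25} identifies these two quantities. The example does not contradict the theorem stated there, because $\mathcal H_1$ is not convex in $a_1$ when $p=-e_1$.

\section{Conclusion}\label{sec:conclusion}

The verification theorem comes down to the identity \eqref{eq:identity} and the fact that a deviation with finite regret has an invariant limit law. Two extensions follow with no change in the proof.

First, Assumption \ref{asm:convex} was used only to make $\ba^*$ continuous and the minimizers in \eqref{eq:HJB} unique. Theorem \ref{thm:main} remains valid if these two properties are assumed in its place. That version allows a controlled diffusion matrix, which Assumption \ref{asm:convex} excludes.

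Second, the deviating player's control was never used in feedback form. It may be any predictable process, provided the opponent keeps the equilibrium feedback, \eqref{eq:L2} holds, and $\cL(X_t,\alpha_t)$ converges in $\bW_2$. Deviations whose laws do not converge are not treated here.

\end{document}
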